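\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{cpf}
{\begin{trivlist}\item[]{\em Proof of claim. }}
{\hfill$\diamond$\end{trivlist}}

\title{The $k$-aggregation Closure for Covering Sets:\\ Sharp Bounds and Continuous Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-aggregation closure of a covering set is known to be a polyhedron, but the existing arguments do not bound its description. We give an explicit bound for every covering set. If the extreme points of the set lie in $[0,M]^n$, the closure is described by integer inequalities with entries at most $(M+O(\sqrt M))^{2^n-1}$, whatever $k$ and the constraints are. Entries as large as $(M-1)^{2^n-1}$ can be necessary, and for fixed $k$ the largest possible number of facets is $M^{2^{n+O(\log n)}}$. We also settle the mixed-integer case for rational covering polyhedra. The closure is always a rational polyhedron for $k=1$, while for every $k\ge 2$ a single continuous variable can make it non-polyhedral.
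\end{abstract}

\section{Introduction}

Many cutting-planes used in mixed integer programming are produced in two steps. The constraints are first aggregated into one or a few rows, and a valid inequality is then derived for the mixed-integer points satisfying these rows (see, e.g., \cite{FG,MW}). There are infinitely many aggregations. It is therefore not clear that the \emph{closure} of such a family, the set of points satisfying all of its cuts, is a polyhedron.

Polyhedrality has been established for the Chv\'atal--Gomory closure \cite{DDV,Schrijver}, the split closure \cite{CKS}, and several generalizations \cite{Averkov,DGL1,DGL2}. A result of this kind raises two further questions: how complicated are the finitely many cuts that matter, and does finiteness survive when some variables are continuous? We answer both for the $k$-aggregation closure of covering sets.

\subsection{$k$-aggregation Closure}

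A \emph{covering set} is a set $Q=\{x\in\R^n_+\mid (a^i)^\T x\ge b_i \ \forall i\}$ given by an arbitrary family of inequalities with non-negative real data. We always assume $Q\neq\emptyset$. Equivalently, $Q$ is a non-empty closed convex subset of $\R^n_+$ with $Q+\R^n_+=Q$. If finitely many inequalities suffice, $Q$ is a \emph{covering polyhedron}.

\begin{definition}\label{def:closure}
A \textbf{$k$-row hull} of $Q$ is a set
\[
\conv\{x\in\N^n\mid (a^j)^\T x\ge\beta_j\ \forall j\in[k]\},
\]
where the $k$ inequalities are valid for $Q$. The \textbf{$k$-aggregation closure} $\A_k(Q)$ is the intersection of all $k$-row hulls of $Q$. If $Q\subseteq\R^{n+d}_+$ has $n$ integer and $d$ continuous variables, both notions are defined with $\N^n\times\R^d_+$ in place of $\N^n$.
\end{definition}

Bodur et al.~\cite{Bodur} introduced this closure for pure integer packing and covering problems. They proved polyhedrality when all entries of the constraint matrix are positive, and asked about the general case. Pashkovich et al.~\cite{PPP} gave a positive answer for rational packing and covering polyhedra, and Del Pia et al.~\cite{DGLZ} did so for all packing sets. The most general covering result is the main theorem of Zhu~\cite{Zhu}: $\A_k(Q)$ is a polyhedron for every covering set $Q$. The arguments in \cite{DGLZ,PPP,Zhu} rest on Dickson's Lemma and its extensions. They do not bound the coefficients or the number of facets, and they do not allow continuous variables.

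\subsection{Main Results}

Variables are integer unless we say otherwise. For a positive integer $M$, call a covering set \emph{$M$-generated} if $Q=(Q\cap[0,M]^n)+\R^n_+$, that is, if its extreme points lie in $[0,M]^n$. This holds whenever $b_i\le Ma^i_j$ for all non-zero $a^i_j$, for instance if the coefficients are integers and all $b_i\le M$. For general covering sets we replace $M$ by a function.

\begin{definition}\label{def:rho}
For a positive integer $N$, let $\rho_Q(N)$ be the least positive integer $R$ with the following property. For all $I\subseteq[n]$ and $E\subseteq\{0,\dots,N\}^I$, if $\conv(E)\times\R_+^{[n]\setminus I}$ meets $Q$, then $\conv(E)\times\{R\one\}$ meets $Q$. For $I=\emptyset$ this means $R\one\in Q$.
\end{definition}

There are finitely many pairs $(I,E)$ and $Q+\R^n_+=Q$, so $\rho_Q(N)$ is finite. The function $\rho_Q$ is non-decreasing, and $\rho_Q\le M$ if $Q$ is $M$-generated. Put
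\begin{equation}\label{eq:B}
\phi(R):=(\lceil\sqrt R\rceil+1)^2,\qquad B_0:=1,\qquad B_{t+1}:=\phi(\rho_Q(B_t))\,B_t^2 .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $Q\subseteq\R^n_+$ be a covering set and $k\ge1$. Then $\A_k(Q)$ is described by $x\ge0$ and inequalities $\alpha^\T x\ge\beta$ with integers $0\le\alpha_j\le\beta\le B_n$. In particular, it is a polyhedron with at most $(B_n+1)^{n+1}$ facets. If $Q$ is $M$-generated, then
\[
B_n\le\phi(M)^{2^n-1}=\big(M+O(\sqrt M)\big)^{2^n-1}.
\]
\end{theorem}

Thus, as $k$ ranges over all positive integers and $Q$ over all $M$-generated covering sets in $\R^n$, only finitely many closures occur. The doubly exponential growth cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] For every $n\ge1$ there is an $M$-generated rational covering polyhedron $Q\subseteq\R^n_+$ such that some facet of $\A_1(Q)$, written with coprime integers, has right-hand side at least $\max\{(M-1)^{2^n-1},M^{2^{n-1}}\}$.
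\item[(b)] For every $k\ge1$ and $n\ge k+5$ there is an $M$-generated rational covering polyhedron $Q\subseteq\R^n_+$ such that $\A_k(Q)$ has at least $M^{2^{n-k-5}}$ facets.
\end{enumerate}
\end{theorem}

So for fixed $n$ and $M\to\infty$, the largest entry ever needed is $(1+o(1))M^{2^n-1}$. For fixed $k$, the largest number of facets is $M^{2^{n+O(\log n)}}$.

With continuous variables it is natural to restrict to polyhedra, since $\A_k(Q)=Q$ when no variable is integer. For rational polyhedra we obtain a complete answer.

\begin{theorem}\label{thm:mixed}
Let $k\ge1$ and $d\ge0$. If $k=1$ or $d=0$, then $\A_k(Q)$ is a rational polyhedron for every rational covering polyhedron $Q$ with $d$ continuous variables. Otherwise there is such a $Q$, with $k+2$ integer variables, for which $\A_k(Q)$ is not a polyhedron.
\end{theorem}

Our proofs borrow several ideas. As in \cite{Zhu}, we study the extreme members of the family of cuts. We show that an extreme cut cannot have a very large gap between its coefficients. The closest precedent for this step is the work of Dash, G\"unl\"uk and Lee \cite{DGL1,DGL2} on strengthened Chv\'atal--Gomory cuts. They bound the intercepts of a non-dominated cut by finding a gap among the multipliers and subtracting an integer approximation of the large ones. Their cuts are parallel to the aggregated row, and their bounds depend on the constraint matrix. The gap condition in our proof of Theorem~\ref{thm:upper} is a product-sum inequality, of the type used by Hensley \cite{Hensley} and Averkov \cite{Averkov2} for lattice simplices. The sequence behind Theorem~\ref{thm:lower} generalizes Sylvester's, which Zaks, Perles and Wills \cite{ZPW} used in that setting.

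Sect.~\ref{sec:tools} develops the tools for Theorem~\ref{thm:upper}, which is proved in Sect.~\ref{sec:upper}. Theorems~\ref{thm:lower} and~\ref{thm:mixed} are proved in Sects.~\ref{sec:lower} and~\ref{sec:mixed}. No earlier result on aggregation closures is assumed.

\paragraph{Notation}
We write $\N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$, $x_{[t]}=(x_1,\dots,x_t)$ and $c^+=\max\{c,0\}$. The unit vectors are $e^j$, the all-ones vector is $\one$, and $\supp(x)=\{j\mid x_j\ne0\}$. A valid inequality $a^\T x\ge\beta$ for a covering set has $a\ge0$, and replacing $\beta$ by $\beta^+$ does not change its non-negative solutions.

\section{Extreme Cuts of the Closure}\label{sec:tools}

We begin with a standard fact, which allows continuous variables.

\begin{lemma}\label{lem:hull}
Every $k$-row hull is a covering polyhedron.
\end{lemma}

\begin{proof}
Let $X$ be the set of points of $\N^n\times\R^d_+$ that satisfy the rows $(a^j)^\T x\ge\beta_j$. Choose a positive integer $L$ with $La^j_i\ge\beta_j$ whenever $a^j_i>0$. A point of $X$ stays in $X$ if its coordinates larger than $L$ are lowered to $L$. Also $X+\N^{n+d}\subseteq X$. Hence $\conv(X)=\conv(X\cap[0,L]^{n+d})+\R^{n+d}_+$, and $X\cap[0,L]^{n+d}$ is a non-empty finite union of polytopes.
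\end{proof}

\subsection{Characterization of the Closure by Free Sets}

Until the end of Sect.~\ref{sec:upper}, we fix $k$ and a covering set $Q\subseteq\R^n_+$, and all variables are integer. Call $D\subseteq\N^n$ \emph{free} if $\conv(D)\cap Q=\emptyset$. A set is free iff all its finite subsets are free. Define
\[
D(\pi):=\{x\in\N^n\mid\pi^\T x<1\},\qquad
\Omega:=\{\pi\in\R^n_+\mid D(\pi)\text{ is a union of $k$ free sets}\}.
\]
We call $\pi\in\Omega$ \emph{extreme} if it does not lie strictly between two distinct points of $\Omega$.

\begin{lemma}\label{lem:extreme}
$\A_k(Q)=\{x\in\R^n_+\mid\pi^\T x\ge1\text{ for all extreme }\pi\in\Omega\}$.
\end{lemma}

\begin{proof}
We first prove the formula with all of $\Omega$ in place of its extreme points.

\begin{claim}\label{cl:all}
$\A_k(Q)=\{x\in\R^n_+\mid\pi^\T x\ge1\ \forall\pi\in\Omega\}$.
\end{claim}
\begin{cpf}
By Lemma~\ref{lem:hull}, a $k$-row hull is described by $x\ge0$ and inequalities $\pi^\T x\ge1$ with $\pi\ge0$. For such a $\pi$, every point of $D(\pi)$ violates one of the $k$ rows. The points violating a given row form a free set, so $\pi\in\Omega$. This proves $\supseteq$.

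Conversely, let $\pi\in\Omega$ and $\varepsilon>0$. The set $D(\pi+\varepsilon\one)$ is a finite subset of $D(\pi)$, so it is a union of $k$ finite free sets. Each of them is strictly separated from the closed convex set $Q$ by a valid inequality. The resulting $k$-row hull satisfies $(\pi+\varepsilon\one)^\T x\ge1$. Letting $\varepsilon\to0$ proves $\subseteq$.
\end{cpf}

\begin{claim}
$\Omega$ is closed.
\end{claim}
\begin{cpf}
Let $\pi^i\to\pi$ with $\pi^i\in\Omega$. A finite subset of $D(\pi)$ lies in $D(\pi^i)$ for large $i$, so it has a $k$-coloring with free color classes. By K\"onig's Lemma, the countable set $D(\pi)$ has a $k$-coloring in which all finite monochromatic sets are free. Its color classes are then free.
\end{cpf}

We may assume $\Omega\ne\emptyset$. Let $x\ge0$ satisfy $\pi^\T x\ge1$ for all extreme $\pi$, and let $x'=x+\varepsilon\one$ with $\varepsilon>0$. The minimizers of $\pi^\T x'$ over $\Omega$ form a non-empty compact set, and a minimizer of largest Euclidean norm is extreme. So the minimum is at least $1$, and $x'\in\A_k(Q)$. As $\A_k(Q)$ is closed, $x\in\A_k(Q)$.
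\end{proof}

\begin{remark}
The set $\Omega$ contains limits of cuts, and these are needed. For $Q=\{x\in\R^2_+\mid x_1x_2\ge1\}$ the set $\{0\}\times\N$ is free, so $x_1\ge1$ is valid for $\A_k(Q)$ by Claim~\ref{cl:all}. Yet every $k$-row hull contains $(0,N)$ for all large $N$. Hence the cone generated by the cuts need not be closed, contrary to an intermediate statement in \cite{Zhu} (Proposition~3 there). Theorem~\ref{thm:upper} confirms the main theorem of that paper without using this statement.
\end{remark}

A point $v\in\N^n$ is \emph{tight} for $\pi$ if $\pi^\T v=1$.

\begin{lemma}\label{lem:perturb}
Let $\pi\in\Omega$ and $\delta\in\R^n$ with $\supp(\delta)\subseteq\supp(\pi)$. If $\delta^\T v\ge0$ for all tight $v$, then $\pi+\varepsilon\delta\in\Omega$ for all small $\varepsilon>0$.
\end{lemma}

\begin{proof}
On $\N^n$, the function $\pi^\T x$ takes finitely many values in each bounded interval. So there is $\eta>0$ such that it takes no value in $(1,1+\eta)$. For small $\varepsilon$ we have $\pi+\varepsilon\delta\ge\pi/(1+\eta)$. Together with the assumption on tight points, this gives $D(\pi+\varepsilon\delta)\subseteq D(\pi)$.
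\end{proof}

\subsection{A Rounding Lemma}

The next lemma replaces a thin slab by a single hyperplane, without moving any point of $\N^t$ to the wrong side. The precise threshold is what makes Theorem~\ref{thm:upper} asymptotically sharp.

\begin{lemma}\label{lem:round}
Let $\pi\in\R^t$ have positive entries, let $N_i=\lceil1/\pi_i\rceil$, and let $0\le\varepsilon<1/(N_1\cdots N_t)$. Then there is $\sigma\in\R^t$ with $\sigma_i\ge1/N_i$ for all $i$, such that for all $z\in\N^t$,
\[
\pi^\T z\le1\ \Rightarrow\ \sigma^\T z\le1,\qquad\qquad
\pi^\T z\ge1-\varepsilon\ \Rightarrow\ \sigma^\T z\ge1 .
\]
\end{lemma}

\begin{proof}
Consider the polyhedron of all $(\sigma,\eta)$ with $\eta\ge0$ that satisfy, for each $z$ in the box $\prod_i\{0,\dots,N_i\}$,
\[
\sigma^\T z\le1\ \text{ if }\pi^\T z\le1,\qquad
\sigma^\T z\ge1\ \text{ if }\pi^\T z\ge1,\qquad
\sigma^\T z+\eta\ge1\ \text{ if }\pi^\T z\ge1-\varepsilon .
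\]
It contains $(\pi,\varepsilon)$. The points $z=N_ie^i$ give $\sigma_i\ge1/N_i$, so it is pointed. Let $(\sigma,\eta)$ be a vertex minimizing $\eta$. Then $\eta\le\varepsilon<1$. Points of $\N^t$ outside the box have $\pi^\T z>1$ and $\sigma^\T z>1$, so it suffices to show $\eta=0$.

Suppose $\eta>0$. Then the vertex solves $t+1$ linearly independent equations $\sigma^\T z^l+c_l\eta=1$, with $z^l\in\N^t$ and $c_l\in\{0,1\}$. Let $Z$ be the matrix with rows $(z^l,c_l)$. By Cramer's rule, $\eta\det Z$ is a non-zero integer. We claim that
\begin{equation}\label{eq:det}
\sigma_1\cdots\sigma_t\,|\det Z|\le1 .
\end{equation}
Multiply column $i$ of $Z$ by $\sigma_i$ for each $i\in[t]$. Row $l$ becomes a convex combination of the vectors $((1-c_l\eta)e^i,c_l)$, $i\in[t]$. By multilinearity, it is enough to bound the determinant when every row is one of these vectors. If that determinant is non-zero, then one index $i$ occurs in two rows $l,l'$ and every other index occurs once. Expanding along the columns of those other indices bounds its absolute value by
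\[
|(1-c_l\eta)c_{l'}-(1-c_{l'}\eta)c_l|=|c_{l'}-c_l|\le1 .
\]
This proves \eqref{eq:det}. Hence $\eta\ge1/|\det Z|\ge1/(N_1\cdots N_t)>\varepsilon$, a contradiction.
\end{proof}

\section{$k$-aggregation Closure of Covering Sets}\label{sec:upper}

Fix an extreme $\pi\in\Omega$. Since $Q$ contains an integer point, $\pi\ne0$. Renumber the coordinates so that $\supp(\pi)=[s]$ and $\pi_1\ge\dots\ge\pi_s$. Put
\[
N_j:=\lceil1/\pi_j\rceil\quad(j\in[s]),\qquad P_t:=N_1\cdots N_t,\qquad P_0:=1 .
\]
Theorem~\ref{thm:upper} rests on the following two propositions. The first is the gap condition, and the second is its numerical consequence.

\begin{proposition}\label{prop:gap}
For $0\le t<s$ we have $\displaystyle\sum_{j>t}\pi_j\ge\frac1{\rho_Q(P_t)\,P_t}$.
\end{proposition}

\begin{proposition}\label{prop:product}
$P_s\le B_s$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If a non-zero $\delta$ supported on $[s]$ were orthogonal to all tight points, Lemma~\ref{lem:perturb} would give $\pi\pm\varepsilon\delta\in\Omega$, and $\pi$ would not be extreme. So there is a non-singular $V\in\N^{s\times s}$ with $V\pi_{[s]}=\one$. The matrix $V\operatorname{diag}(\pi_{[s]})$ is non-negative with row sums $1$, so its determinant has absolute value at most $1$ by Hadamard's inequality. Therefore
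\[
\beta:=|\det V|\le\frac1{\pi_1\cdots\pi_s}\le P_s\le B_s\le B_n .
\]
By Cramer's rule, $\alpha:=\beta\pi$ is integral. Every column of $V$ is non-zero, so $\pi_j\le1$ and $\alpha_j\le\beta$. Lemma~\ref{lem:extreme} now gives the stated description. It has at most $n+B_n(B_n+1)^n\le(B_n+1)^{n+1}$ inequalities. If $Q$ is $M$-generated, then $B_{t+1}\le\phi(M)B_t^2$, and induction gives $B_n\le\phi(M)^{2^n-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Let $R=\rho_Q(P_t)$ and $\varepsilon=R\sum_{j>t}\pi_j$, and suppose that $\varepsilon<1/P_t$. If $t=0$, then $R\one\in Q\cap D(\pi)$. This is impossible, since no free set contains a point of $Q$. So $t\ge1$. Let $\sigma$ be given by Lemma~\ref{lem:round} for $\pi_{[t]}$ and $\varepsilon$, and let $\hat\sigma=(\sigma,0,\dots,0)\in\R^n_+$.

We show that $\hat\sigma\in\Omega$. We have $D(\hat\sigma)=E\times\N^{n-t}$, where $E=\{z\in\N^t\mid\sigma^\T z<1\}$ is contained in $\{0,\dots,P_t\}^t$. Each $z\in E$ has $\pi_{[t]}^\T z<1-\varepsilon$, so $(z,R\one)\in D(\pi)$. Since $\pi\in\Omega$, we can write $E=E_1\cup\dots\cup E_k$ with every $E_i\times\{R\one\}$ free. By Definition~\ref{def:rho}, every $E_i\times\N^{n-t}$ is free as well. Hence $\hat\sigma\in\Omega$.

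If $v$ is tight for $\pi$, then $\pi_{[t]}^\T v_{[t]}\le1$, so $\hat\sigma^\T v\le1=\pi^\T v$. Thus Lemma~\ref{lem:perturb} applies to $\delta=\pi-\hat\sigma$, and $\pi+\varepsilon'\delta\in\Omega$ for some $\varepsilon'>0$. Since $\delta_s=\pi_s>0$, the vector $\pi$ lies strictly between the distinct points $\hat\sigma$ and $\pi+\varepsilon'\delta$ of $\Omega$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:product}}

\begin{proof}
We have $P_0=B_0$. It suffices to show that if $t<s$ and $P_t\le B_t$, then $P_{t+i}\le B_{t+i}$ for some $i\in[s-t]$.

Let $R=\rho_Q(B_t)$ and $c=\lceil\sqrt R\rceil+1$. By Proposition~\ref{prop:gap},
\[
\sum_{i=1}^{s-t}\pi_{t+i}\ge\frac1{RB_t}>\frac1{c(c-1)B_t}=\sum_{i\ge1}\frac1{c^{i+1}B_t}.
\]
So $\pi_{t+i}\ge1/(c^{i+1}B_t)$ for some $i\in[s-t]$. Then $N_{t+1},\dots,N_{t+i}\le c^{i+1}B_t$, and
\[
P_{t+i}\le c^{i(i+1)}B_t^{i+1}\le c^{2(2^i-1)}B_t^{2^i}\le B_{t+i}.
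\]
The second inequality uses $i+\binom i2\le2^i-1$. The third holds because \eqref{eq:B} gives $B_{l+1}\ge c^2B_l^2$ for all $l\ge t$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{From One Row to $k$ Rows}

The following construction forces each of $k$ rows to be spent on a separate polyhedron. It uses points whose pairwise midpoints are feasible, as in the hiding sets of Kaibel and Weltge \cite{KW}. We allow continuous variables, since the lemma is needed again in Sect.~\ref{sec:mixed}.

\begin{lemma}\label{lem:stack}
Let $Q_1,\dots,Q_k\subseteq\R^m_+$ be rational covering polyhedra in the same integer and continuous variables. Let $p\in\bigcap_iQ_i$ satisfy the integrality requirements. Add $k$ integer variables $u_1,\dots,u_k$ and define the rational covering polyhedron
\[
Q:=\conv\Big(\bigcup_{i\in[k]}\big(Q_i\times\{e^i\}\big)\ \cup\ \big\{\big(0,\tfrac12(e^i+e^j)\big)\mid i\ne j\big\}\Big)+\R^{m+k}_+ .
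\]
Then for every $w\ge(k-1)p$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\frac1k(w,\one)\in\A_k(Q)$;
\item[(ii)] $w\in C_1+\dots+C_k$ whenever each $C_i$ is a one-row hull of $Q_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (ii), and let $C$ be a $k$-row hull of $Q$. Suppose first that some $(0,e^i)$ satisfies all $k$ rows. Averaging it with the points $(p,e^j)$, $j\ne i$, gives $\frac1k((k-1)p,\one)\in C$. Hence $\frac1k(w,\one)\in C$.

Otherwise every $(0,e^i)$ violates a row. No row is violated by two of these points, because their midpoint lies in $Q$. So after renumbering, $(0,e^i)$ violates row $i$ and no other. The other rows then hold on all of $\R^m_+\times\{e^i\}$. Setting $u=e^i$ in row $i$ gives a valid inequality for $Q_i$, and its one-row hull $C_i$ satisfies $C_i\times\{e^i\}\subseteq C$. By (ii) and averaging, $\frac1k(w,\one)\in C$. This proves (i).

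Now assume $w\notin C_1+\dots+C_k$, where $C_i$ is given by the row $(a^i)^\T x\ge\beta_i$ with $\beta_i\ge0$. The sum is a covering polyhedron by Lemma~\ref{lem:hull}. So there is $\gamma\ge0$ with $\gamma^\T w<\sum_ih_i$, where $h_i=\min\{\gamma^\T x\mid x\in C_i\}$. Increasing $\gamma$ slightly, we may assume that all its entries are positive. Let $h=2\max_ih_i$. Choose $L>0$ so that $x\ge0$ and $(a^1)^\T x\ge L$ imply $\gamma^\T x\ge h$. The $k$ rows
\[
(a^i)^\T x+2\beta_i\sum_{j\ne i}u_j+L(\one^\T u-1)\ge\beta_i\qquad(i\in[k])
\]
have non-negative coefficients and hold at all points generating $Q$, so they are valid for $Q$. Their non-negative mixed-integer solutions satisfy
\[
\gamma^\T x+\sum_i(h-h_i)u_i\ge h .
\]
Indeed, for $u=0$ this follows from the choice of $L$, for $u=e^i$ from $x\in C_i$, and for $\one^\T u\ge2$ from $h-h_i\ge h/2$. The point $\frac1k(w,\one)$ violates this inequality, so (i) fails.
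\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We shrink a polyhedron with large integer vertices towards a small integer point. The closure restores the facets that have lattice distance one from that point.

\begin{lemma}\label{lem:shrink}
Let $P\subseteq\R^m_+$ be a covering polyhedron with integer vertices, and let $p\in\{0,\dots,M-1\}^m$. For small rational $\tau>0$, the set $Q_0=(1-\tau)p+\tau P$ is an $M$-generated rational covering polyhedron, and:
\begin{enumerate}
\item[(i)] $P\cap(p+\R^m_+)\subseteq\A_1(Q_0)$;
\item[(ii)] if $\alpha$ is integral and $\alpha^\T x\ge\alpha^\T p+1$ is valid for $P$, then it is valid for $\A_1(Q_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vertices of $Q_0$ tend to $p$ as $\tau\to0$, which gives the first assertion. Let $a^\T x\ge\beta$ be valid for $Q_0$. If $p$ satisfies it, its one-row hull contains $p+\R^m_+$. If not, then $(1-\tau)a^\T p+\tau a^\T v\ge\beta$ forces $a^\T v\ge\beta$ for every vertex $v$ of $P$, so the hull contains $P$. This proves (i). For (ii), use the row $\alpha^\T x\ge\alpha^\T p+\tau$.
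\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $S_0=1$, $s_j=(M-1)S_{j-1}+1$ and $S_j=s_jS_{j-1}$. Then $S_1=M$ and $S_j\ge(M-1)S_{j-1}^2$, so
\begin{equation}\label{eq:S}
S_t\ge\max\{(M-1)^{2^t-1},M^{2^{t-1}}\}\qquad(t\ge1).
\end{equation}
Also $(M-1)/s_j=1/S_{j-1}-1/S_j$. Hence the integral linear form $\ell(x)=\sum_{j\in[t]}(S_t/s_j)x_j$ on $\R^t$ satisfies
\[
\ell((M-1)\one)=S_t-1,\qquad \ell(s_je^j)=S_t .
\]

\smallskip\noindent\textbf{Part (a).}
Let $t=n$, $p=(M-1)\one$ and $P=\{x\ge0\mid\ell(x)\ge S_n\}$, whose vertices are the points $s_je^j$. Take $Q=Q_0$ from Lemma~\ref{lem:shrink}. Then $\ell(x)\ge S_n$ is valid for $\A_1(Q)$. It defines a facet, because $\A_1(Q)$ contains the $(n-1)$-dimensional simplex $\{x\ge p\mid\ell(x)=S_n\}$. Its entries are coprime, since $S_n-\ell(p)=1$. Now apply \eqref{eq:S}.

\smallskip\noindent\textbf{Part (b).}
Let $t=n-k-3\ge2$, $S=S_t$ and $r=M^{2^{t-2}}$, so that $r^2\le S$. In the variables $(x;z_0,z_1,z_2)\in\R^{t+3}$, consider the $r$ inequalities
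\begin{equation}\label{eq:many}
\ell(x)+z_0+jz_1+(r-j)^2z_2\ge S\qquad(j=0,\dots,r-1).
\end{equation}
Let $\Delta$ be the $t$-dimensional simplex with vertices $(s_je^j;0,0,0)$, $j\in[t]$, and $(0;S,0,0)$. All inequalities \eqref{eq:many} hold with equality on $\Delta$. For $i=0,\dots,r-1$ define
\[
v^{i,\pm}:=\big(0;\ S-r^2+i^2\mp i,\ 2(r-i)\pm1,\ 1\big)\in\N^{t+3}.
\]
The slack of inequality $j$ at $v^{i,\pm}$ is $(j-i)^2\pm(j-i)\ge0$. So $\Sigma_i:=\conv(\Delta\cup\{v^{i,+},v^{i,-}\})$ satisfies \eqref{eq:many}, with equality for $j=i$. It has dimension $t+2$, since the $(z_1,z_2)$-parts of $v^{i,+}$ and $v^{i,-}$ are linearly independent.

Apply Lemma~\ref{lem:shrink} to $P=\conv(\bigcup_i\Sigma_i)+\R^{t+3}_+$ and $p=((M-1)\one;0,0,0)$. Every left-hand side in \eqref{eq:many} equals $S-1$ at $p$, so \eqref{eq:many} is valid for $\A_1(Q_0)$. The integer point $p'=p+(0;1,0,0)$ lies in $\Delta$. Since $p'\ge(1-\tau)p+\tau p'$, it also lies in $Q_0$.

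Let $Q\subseteq\R^n_+$ be given by Lemma~\ref{lem:stack} for $Q_1=\dots=Q_k=Q_0$ and the common point $p'$. It is $M$-generated. For small $\varepsilon>0$, the point
\[
p''=p+(\varepsilon\one;\ 1-\varepsilon\ell(\one),0,0)\in\Delta
\]
has a neighborhood $U$ in $\R^{t+3}_+$ on which $w\ge p$ and $kw\ge(k-1)p'$. Condition (ii) of Lemma~\ref{lem:stack} holds for $kw$ iff $w\in\A_1(Q_0)$; for the ``only if'' part, take all $C_i$ equal. Hence the slice $K=\{w\mid(w,\frac1k\one)\in\A_k(Q)\}$ agrees with $\A_1(Q_0)$ on $U$.

By Lemma~\ref{lem:shrink}(i), $K$ contains the $(t+2)$-dimensional sets $\Sigma_i\cap U$. The inequalities \eqref{eq:many} hold on $K\cap U$, with equality at $p''$, so by convexity they hold on $K$. They therefore define $r$ distinct facets of $K$. As $K$ is a slice of $\A_k(Q)$, the latter has at least $r=M^{2^{n-k-5}}$ facets.
\end{proof}

\section{$k$-aggregation Closure with Continuous Variables}\label{sec:mixed}

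Let $Q=\{(x,y)\in\R^n_+\times\R^d_+\mid Ax+Gy\ge b\}$, where $x$ is integer and $y$ is continuous. After scaling, $A$, $G$ and $b$ have non-negative integer entries. Let $m$ be the number of rows. For $\omega=(\lambda,\alpha,\beta)\in\R^m\times\R^n\times\R$, define
\[
f_\omega(x):=\lambda^\T(b-Ax),\qquad g_\omega(x):=\alpha^\T x-\beta,
\]
and let
\[
W:=\{\omega\ge0\mid g_\omega(x)+f_\omega(x)^+\ge0\ \ \forall x\in\N^n\}.
\]
The set $W$ is a closed cone, in general not convex. Call $\omega\in W$ \emph{indecomposable} if it is not a sum of two linearly independent elements of $W$.

\begin{lemma}\label{lem:W}
$\A_1(Q)$ is the set of all $(x,y)\ge0$ with $\alpha^\T x+\lambda^\T Gy\ge1$ for every indecomposable $(\lambda,\alpha,1)\in W$.
\end{lemma}

\begin{proof}
By Farkas' Lemma, $\A_1(Q)=\bigcap_{\lambda\ge0}C_\lambda$, where $C_\lambda$ is the one-row hull given by $\lambda^\T(Ax+Gy)\ge\lambda^\T b$. Write $f(x)=\lambda^\T(b-Ax)$. The non-negative solutions of this row satisfy $\lambda^\T Gy\ge f(x)^+$. So each $(\lambda,\alpha,\beta)\in W$ gives a valid inequality $\alpha^\T x+\lambda^\T Gy\ge\beta$ for $C_\lambda$.

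Conversely, by Lemma~\ref{lem:hull}, $C_\lambda$ is described by inequalities $\alpha^\T x+\gamma^\T y\ge\beta$ with non-negative data. For each of them we find $\theta\ge0$ with $\theta G^\T\lambda\le\gamma$ and $(\theta\lambda,\alpha,\beta)\in W$.

If $G^\T\lambda\ne0$, let $\theta$ be the minimum of $\gamma_j/(G^\T\lambda)_j$ over all $j$ with $(G^\T\lambda)_j>0$. Given $x\in\N^n$, choose $y\ge0$ supported on a minimizing index with $\lambda^\T Gy=f(x)^+$. Then $(x,y)\in C_\lambda$, which gives $\alpha^\T x+\theta f(x)^+\ge\beta$. If $G^\T\lambda=0$, then $\alpha^\T x\ge\beta$ for all $x\in\N^n$ with $f(x)\le0$. Since $f$ takes only finitely many positive values on $\N^n$, every large $\theta$ works.

So the inequalities given by $W$ describe $\A_1(Q)$ within the non-negative orthant. The set $\{\omega\in W\mid\one^\T\omega=1\}$ is compact. The extreme points of its convex hull belong to it and are indecomposable. Hence every element of $W$ is a conical combination of indecomposable ones. Those with $\beta=0$ give trivial inequalities, and the others can be scaled to $\beta=1$.
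\end{proof}

\begin{proposition}\label{prop:finite}
$W$ has finitely many indecomposable elements with $\beta=1$, and they are rational.
\end{proposition}

\begin{proposition}\label{prop:example}
For every $k\ge2$ there is a rational covering polyhedron with $k+2$ integer variables and one continuous variable whose $k$-aggregation closure is not a polyhedron.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
The case $d=0$ follows from Theorem~\ref{thm:upper}. The case $k=1$ follows from Lemma~\ref{lem:W} and Proposition~\ref{prop:finite}. For $k\ge2$ and $d\ge1$, take $Q\times\R^{d-1}_+$ with $Q$ from Proposition~\ref{prop:example}. Deleting the new variables from a valid inequality keeps it valid and can only strengthen it. So the closure of this product is $\A_k(Q)\times\R^{d-1}_+$, which is not a polyhedron.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

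The perturbation in Lemma~\ref{lem:perturb} changes a cut while keeping the rows fixed. This is no longer enough, because $\lambda$ now appears in the cut. We will instead change $\lambda$ and the cut together, by a step chosen so that the change amounts to an integer shift of one variable. The next lemma supplies the direction.

For a positive integer $N$, let $\mathcal L_N$ be the finite set of integral linear forms $\omega\mapsto g_\omega(z)$ and $\omega\mapsto g_\omega(z)+f_\omega(z)$, where $z\in\{0,\dots,N\}^n$.

\begin{lemma}\label{lem:sign}
There is $\kappa=\kappa(N)>0$ such that for every $\omega\ge0$ with $\beta=1$, some non-zero integral vector $\bar\omega\ge0$ satisfies $\omega\ge\kappa\bar\omega$ and, for all $\ell\in\mathcal L_N$,
\begin{equation}\label{eq:sign}
\ell(\bar\omega)>0\ \Rightarrow\ \ell(\omega)\ge\kappa\,\ell(\bar\omega),\qquad
\ell(\bar\omega)<0\ \Rightarrow\ \ell(\omega)\le\kappa\,\ell(\bar\omega).
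\end{equation}
\end{lemma}

\begin{proof}
Prescribing $\ell\ge0$ or $\ell\le0$ for each $\ell\in\mathcal L_N$ covers the non-negative orthant by finitely many rational polyhedral cones. Fix a finite set of non-zero integral generators for each. Let $1/\kappa$ be the sum of the $\beta$-coordinates of all these generators. Write $\omega$ as a conical combination of the generators of one cone. Since $\beta=1$, some generator $\bar\omega$ has coefficient at least $\kappa$. Then $\bar\omega$ and $\omega-\kappa\bar\omega$ lie in the same cone, which gives the assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Define $N_0=1$ and $N_{i+1}=N_i+\lceil1/\kappa(N_i)\rceil$. Let $\omega=(\lambda,\alpha,1)\in W$ be indecomposable, and write $f=f_\omega$, $g=g_\omega$ and $a=A^\T\lambda$. One of the $n+1$ disjoint intervals $[1/N_{i+1},1/N_i)$, $0\le i\le n$, contains no $\alpha_j$. For this $i$ put $N=N_i$, $\kappa=\kappa(N)$, and
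\[
I=\{j\mid\alpha_j\ge1/N\},\qquad J=[n]\setminus I,\qquad Z=\{z\in\{0,\dots,N\}^n\mid z_j=0\ \forall j\in J\}.
\]
Then $\alpha_j<\kappa$ for all $j\in J$. The main step is to show that
\begin{equation}\label{eq:dominate}
\alpha_j\ge a_j\qquad\text{for all }j\in J.
\end{equation}

Suppose that \eqref{eq:dominate} fails. Let $\theta<1$ be the minimum of $\alpha_j/a_j$ over all $j\in J$ with $a_j>0$. Let $j^*$ attain it, and put $c=\alpha_{j^*}=\theta a_{j^*}$. If $c=0$, a large multiple of $e^{j^*}$ would have $f\le0$ and $g=-1$, contradicting $\omega\in W$. So $0<c<\kappa$ and $0<\theta<1$.

Apply Lemma~\ref{lem:sign} to $(\theta\lambda,\alpha,1)$, whose associated functions are $\theta f$ and $g$. We obtain $\bar\omega=(\bar\lambda,\bar\alpha,\bar\beta)$, with functions $\bar f$ and $\bar g$ that are integer-valued on $\N^n$. For $j\in J$ we have
\[
\kappa\bar\alpha_j\le\alpha_j<\kappa,\qquad \kappa(A^\T\bar\lambda)_j\le\theta a_j\le\alpha_j<\kappa .
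\]
By integrality, $\bar f$ and $\bar g$ do not depend on the variables in $J$. Define
\[
\omega^1:=(\bar\lambda/\theta,\bar\alpha,\bar\beta),\qquad\omega^2:=\omega-c\,\omega^1 .
\]
Both vectors are non-negative, since $c<\kappa$. The functions of $\omega^1$ are $\bar f/\theta$ and $\bar g$. Those of $\omega^2$ are
\[
f_2=f-a_{j^*}\bar f,\qquad g_2=g-c\,\bar g .
\]

We show that $\omega^1,\omega^2\in W$. For $j\in I$ we have $g(Ne^j)\ge0$, so \eqref{eq:sign} gives $\bar g(Ne^j)\ge0$ and $g_2(Ne^j)\ge0$. As $\bar g$ and $g_2$ are non-decreasing, both are non-negative at every $x\in\N^n$ with $x_j\ge N$ for some $j\in I$. It remains to consider $x\in\N^n$ for which setting the coordinates in $J$ to zero gives a point $z\in Z$. Fix such $x$ and $z$.

\begin{claim}\label{cl:one}
$\bar g(z)+\bar f(z)^+\ge0$. Consequently $\bar g(x)+(\bar f(x)/\theta)^+\ge0$.
\end{claim}
\begin{cpf}
The point $x'=z+\lceil f(z)^+/a_{j^*}\rceil e^{j^*}$ has $f(x')\le0$. Since $\omega\in W$,
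\[
0\le g(x')\le g(z)+\theta f(z)^++c .
\]
So one of $g(z)$ and $g(z)+\theta f(z)$ exceeds $-\kappa$. By \eqref{eq:sign}, the corresponding integer $\bar g(z)$ or $\bar g(z)+\bar f(z)$ is non-negative. The second assertion follows from $\theta<1$.
\end{cpf}

\begin{claim}
$g_2(x)+f_2(x)^+\ge0$.
\end{claim}
\begin{cpf}
By Claim~\ref{cl:one} there are two cases.

\smallskip\noindent\textbf{Case 1}: $\bar g(z)+\bar f(z)^+=0$.
The point $x'=x+\bar f(z)^+e^{j^*}$ lies in $\N^n$, and
\[
g(x')=g(x)-c\,\bar g(z)=g_2(x),\qquad f(x')=f(x)-a_{j^*}\bar f(z)^+\le f_2(x).
\]
Hence $g_2(x)+f_2(x)^+\ge g(x')+f(x')^+\ge0$.

\smallskip\noindent\textbf{Case 2}: $\bar g(z)+\xi\bar f(z)>0$ for some $\xi\in\{0,1\}$.
The affine function
\[
g_2+\xi\theta f_2=(g+\xi\theta f)-c\,(\bar g+\xi\bar f)
\]
is non-negative at $z$, by \eqref{eq:sign} and $c<\kappa$. For $j\in J$, its coefficient of $x_j$ is $\alpha_j-\xi\theta a_j\ge0$. So it is non-negative at $x$. Finally, $f_2(x)^+\ge\xi\theta f_2(x)$.
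\end{cpf}

Thus $\omega=c\,\omega^1+\omega^2$ with $\omega^1,\omega^2\in W$. The $\alpha_{j^*}$-coordinate is $0$ in the non-zero vector $\omega^1$ and $c>0$ in $\omega^2$, so the two vectors are linearly independent. This contradiction proves \eqref{eq:dominate}.

Now let $Z^+=\{z\in Z\mid f(z)>0\}$. Let $\Pi$ be the rational polyhedron of all $\omega'=(\lambda',\alpha',1)\ge0$ such that
\begin{align*}
\alpha'_j&\ge1/N\quad(j\in I), & g_{\omega'}(z)+f_{\omega'}(z)&\ge0\quad(z\in Z^+),\\
\alpha'_j&\ge(A^\T\lambda')_j\quad(j\in J), & g_{\omega'}(z)&\ge0\quad(z\in Z\setminus Z^+).
\end{align*}
By \eqref{eq:dominate}, $\omega\in\Pi$. For $\omega'\in\Pi$, both $g_{\omega'}$ and $g_{\omega'}+f_{\omega'}$ are non-decreasing in the variables of $J$, and $g_{\omega'}(x)\ge0$ whenever $x\ge0$ and $x_j\ge N$ for some $j\in I$. Hence $\Pi\subseteq W$, and the indecomposable vector $\omega$ must be a vertex of $\Pi$. The polyhedron $\Pi$ is determined by $N\in\{N_0,\dots,N_n\}$, $I$ and $Z^+$, for which there are finitely many choices.
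\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

We exhibit a parabola in the closure whose tangent at the end point immediately leaves the closure.

\begin{proof}
Use variables $(x_1,x_2,y)$, with $y$ continuous. Let $p=(1,1,0)$, $r=(1,-1,1)$ and
\[
Q_1=\{(x_1,x_2,y)\ge0\mid 2x_1\ge1,\ 2x_2+y\ge2\},\qquad Q_2=\dots=Q_k=\conv\{p,p+r\}+\R^3_+ .
\]
Let $Q$ be given by Lemma~\ref{lem:stack} with common point $p$, and let $K=\{w\mid\frac1k(w,\one)\in\A_k(Q)\}$. For $0\le s\le\frac14$ put
\[
w(s):=kp+s(1,-2,2).
\]
Then $w(s)\ge(k-1)p$, so Lemma~\ref{lem:stack} applies in both claims below.

\begin{claim}\label{cl:in}
$w(s)+(0,0,4s^2)\in K$ for $0\le s\le\frac14$.
\end{claim}
\begin{cpf}
Let $q^1=(1-s,1,4s^2)$ and $q^2=(1+s,1-2s,2s)$. Then
\[
w(s)+(0,0,4s^2)=q^1+(p+2sr)+(k-2)p\ \ge\ q^2+(k-1)p .
\]
For $i\ge2$, every one-row hull of $Q_i$ contains the integer points $p$ and $p+r$, and hence $p+2sr$. So it suffices to show that every one-row hull $C_1$ of $Q_1$ contains $q^1$ or $q^2$. By Farkas' Lemma, we may assume that its row is $2x_1\ge1$, or
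\begin{equation}\label{eq:row}
2x_2+y-2+\lambda(2x_1-1)\ge0\qquad\text{for some }\lambda\ge0 .
\end{equation}
In the first case $C_1$ contains $p$ and $(1,0,0)$, and so it contains $(1,1-2s,0)\le q^2$.

In the second case $C_1$ contains $p$ and $v^1=(0,1,\lambda)$. If $\lambda\le4s$, then $(1-s)p+sv^1\le q^1$. If $\lambda>4s$, we also use $v^2=(X,0,0)\in C_1$, where $X=\lceil\frac1\lambda+\frac12\rceil$. The weights $2s/\lambda$ and $2s$ are at most $\frac12$, so $C_1$ contains
\[
p+\frac{2s}\lambda(v^1-p)+2s(v^2-p)=\Big(1+2s\big(X-1-\tfrac1\lambda\big),\ 1-2s,\ 2s\Big)\le q^2 .
\]
Since $C_1+\R^3_+=C_1$, the claim follows.
\end{cpf}

\begin{claim}\label{cl:out}
$w(s)\notin K$ for $0<s\le\frac14$.
\end{claim}
\begin{cpf}
Choose an integer $N>2/s\ge8$ and let $\gamma=(1,N-1,N-2)$. Then $\gamma^\T p=N$ and $\gamma^\T r=0$. For $i\ge2$, let $C_i$ be the one-row hull of $Q_i$ given by $\gamma^\T v\ge N$. Let $C_1$ be given by \eqref{eq:row} with $\lambda=1/N$, and consider a non-negative mixed-integer solution $v=(x_1,x_2,y)$ of this row.
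\begin{itemize}
\item If $x_2=0$, then $\gamma^\T v\ge x_1+Ny/2\ge N+\frac12$.
\item If $x_2=1$ and $x_1=0$, then $y\ge1/N$, so $\gamma^\T v\ge N-2/N$.
\item Otherwise $v\ge p$ or $x_2\ge2$, so $\gamma^\T v\ge N$.
\end{itemize}
Hence $\gamma^\T w\ge kN-2/N$ on $C_1+\dots+C_k$, whereas $\gamma^\T w(s)=kN-s<kN-2/N$.
\end{cpf}

Suppose that $\A_k(Q)$ is a polyhedron. Then so is $K$. Fix a finite description of $K$. By Claim~\ref{cl:in}, $w(0)\in K$. Differentiating the curve of that claim at $s=0$ shows that each inequality active at $w(0)$ holds at $w(s)$ for all $s\ge0$. The remaining inequalities hold at $w(s)$ for small $s$. This contradicts Claim~\ref{cl:out}.
\end{proof}

\section{Conclusion}

The complexity of the $k$-aggregation closure of a covering set is controlled by the dimension and by the position of the extreme points, independently of $k$ and of the arithmetic of the constraints. We determined the largest possible coefficient asymptotically. For rational covering polyhedra with continuous variables, we showed that polyhedrality is guaranteed exactly when $k=1$.

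The polyhedra in Theorem~\ref{thm:lower} have small vertices but large denominators. They therefore leave open whether the facets of $\A_k(Q)$ have encoding length polynomial in that of a rational covering polyhedron $Q$. In the pure integer case, Theorem~\ref{thm:upper} gives this for every fixed dimension.

\end{document}
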